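# The exact minimax risk of large factor covariance estimation with a known residual covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact minimax risk, under Stein's loss, for the covariance matrix of a $p$-dimensional Gaussian factor model with at most $r$ factors and a known residual covariance. No condition is placed on the strength or the orientation of the factors. There is an absolute constant $C_0$ such that, for every sample size $n>r$ and every $p\ge C_0r$, the minimax risk equals
$$\sum_{i=1}^r\left\{\log(n+p-2i+1)-E\log\chi^2_{n-i+1}\right\}.$$
This is the James–Stein formula for an unrestricted covariance matrix, cut off after $r$ terms. It is attained by a closed-form estimator whose latent component has rank at most $r$. The constant $C_0$ is not computed, but the identity is also proved under the explicit condition $p\ge60n$. Some condition on the dimension is necessary: the identity fails when $1\le p-r\le6$ and $n-r$ is large.

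## 1 Introduction

Factor models make a covariance matrix estimable when variables are as numerous as observations, or far more numerous. A centered $p$-dimensional vector is written as $x=Bf+\epsilon$, where $B$ is a $p\times r$ loading matrix, $f$ has identity covariance, and the residual $\epsilon$ is uncorrelated with $f$ and has covariance $S^*$. The covariance matrix of $x$ is then
$$\Sigma^*=L^*+S^*,\qquad L^*=BB^\top .$$

Principal components estimate $L^*$ consistently when the latent eigenvalues grow with $p$ (Bai, 2003; Fan, Liao and Mincheva, 2013). Later work has lowered the required strength considerably (Fan, Yan and Zheng, 2024). Farnè and Montanari (2020, 2021) use a nuclear norm plus $l_1$ norm penalty instead. The nuclear norm subtracts a threshold from the latent eigenvalues, giving the estimator ALCE. Adding the threshold back gives UNALCE.

Farnè and Montanari (2021) ask for a theory that covers non-pervasive factors and holds at finite $p$ and $n$. They also ask which estimate is best once the rank and the residual structure have been found. Their optimality statements are conditional on the last iterates of their algorithm, so they leave open how small the risk can be.

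We answer this question for Gaussian data when $S^*$ and an upper bound $r$ on the rank are given. This assumes more than they do, since they recover only the sparsity pattern of $S^*$. It isolates the cost of learning the factors. For $n>r$ and $p\ge C_0r$, we find the minimax risk under Stein's loss as an identity, with no remainder term and no restriction on $p/n$. Neither keeping nor restoring a fixed threshold attains it.

Section 2 gives the background. Section 3 defines the estimators and states their optimality. Section 4 treats fixed thresholds and small dimensions, and Section 5 concludes. Auxiliary results are in Appendix A and proofs in Appendix B.

## 2 Theoretical background

### 2.1 Notation

We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, $x_+=\max(x,0)$, and $\phi(x)=x-1-\log x$. Let
$$\mathcal F_r(S^*)=\{S^*+L:\ L\succeq0,\ \mathrm{rank}(L)\le r\}.$$

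**Assumption 1.** The vectors $x_1,\dots,x_n$ are independent $N(0,\Sigma^*)$, with $\Sigma^*\in\mathcal F_r(S^*)$. The matrix $S^*$ is known and positive definite, and $1\le r<\min(n,p)$.

Stein's loss is
$$\mathcal L(\widehat\Sigma,\Sigma^*)=\mathrm{tr}(\widehat\Sigma\Sigma^{*-1})-\log\det(\widehat\Sigma\Sigma^{*-1})-p .$$
It is twice the Kullback–Leibler divergence $KL\{N(0,\widehat\Sigma)\,\|\,N(0,\Sigma^*)\}$. The minimax risk over all positive definite estimators is
$$\mathcal R(n,p,r)=\inf_{\widehat\Sigma}\ \sup_{\Sigma^*\in\mathcal F_r(S^*)}E\,\mathcal L(\widehat\Sigma,\Sigma^*).$$
The loss is invariant under linear transformations, so $\mathcal R$ does not depend on $S^*$. Finally, we set
$$d_i=n+p-2i+1,\qquad J(n,p,r)=\sum_{i=1}^r\left(\log d_i-E\log\chi^2_{n-i+1}\right).$$

### 2.2 State of the art

For an unrestricted covariance matrix and $n\ge p$, James and Stein (1961) showed that the minimax risk is $J(n,p,p)$. Dividing the ordered eigenvalues of $\sum_kx_kx_k^\top$ by $d_i$ is also minimax (Stein, 1986; Dey and Srinivasan, 1985). The exact value comes from the transitive action of the triangular group. Similar group arguments apply to some graphical models, such as star-shaped ones (Sun and Sun, 2005). They do not apply to $\mathcal F_r(I_p)$, whose symmetries leave the latent eigenvalues free.

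For low rank structures, minimax rates are known up to constants (Agarwal, Negahban and Wainwright, 2012; Cai, Ma and Wu, 2015). For a low rank mean matrix, Donoho and Gavish (2014) found the minimax risk within the class of soft thresholding rules, and showed that infinitely strong signals are least favourable for those rules.

The closest work is that of Donoho, Gavish and Johnstone (2018). They derive the asymptotically optimal eigenvalue shrinker for Stein's loss when the rank and the latent eigenvalues are fixed and $p/n$ converges. Donoho and Feldman (2022) treat the limits $p/n\to0$ and $p/n\to\infty$. To our knowledge, the exact value of $\mathcal R(n,p,r)$ was not known for $0<r<p$.

Such limit theorems cannot give an exact value. When $p\le n$, the asymptotic loss of a strong factor with eigenvalue $\ell$ lies below its supremum by only about $(p/n)^2/\ell$. This margin vanishes as $n$ or $\ell$ grows. We therefore bound every error by a small multiple of the margin itself, uniformly in $n$ and in all the latent eigenvalues.

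## 3 Minimax estimation under arbitrary factor strength

### 3.1 Derivation of estimates

Let $\lambda_1\ge\dots\ge\lambda_p$ and $v_1,\dots,v_p$ be the eigenvalues and eigenvectors of
$$K=S^{*-1/2}\Big(\sum_{k=1}^nx_kx_k^\top\Big)S^{*-1/2}.$$
Given latent eigenvalue estimates $e_1,\dots,e_r\ge0$, we put
$$\widehat\Sigma=S^*+\widehat B\widehat B^\top,\qquad \widehat B=S^{*1/2}\left[\sqrt{e_1}\,v_1\ \cdots\ \sqrt{e_r}\,v_r\right].\tag{1}$$
Every such estimate belongs to $\mathcal F_r(S^*)$. Define
$$a=n-r-1,\quad b=p-r,\quad d=a+b,\quad \Delta=b+2\sqrt{ab},$$
$$h(z)=z-\sqrt{(z-d)^2-4ab}\qquad(z\ge a+\Delta).$$
The point $a+\Delta$ is the upper Marčenko–Pastur edge. The function $z/h(z)$ is the shrinker of Donoho, Gavish and Johnstone (2018), with $(a,b)$ in place of $(n,p)$.

We rescale this shrinker by the James–Stein divisors and switch it off near the noise eigenvalues. Let $\eta=10^{-5}$. Let $\tau$ equal $0$ on $(-\infty,1+\eta]$, equal $1$ on $[1+2\eta,\infty)$, and be linear in between. With $\widehat\Delta=\max(\Delta,\lambda_{r+1}-a)$, our main choice is
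$$e_i=\tau\Big(\frac{\lambda_i-a}{\widehat\Delta}\Big)\Big(\frac d{d_i}\cdot\frac{\lambda_i}{h(\lambda_i)}-1\Big)_+ ,\tag{2}$$
with $e_i=0$ whenever the first factor vanishes. A simpler choice, suited to $p\gg n$, is
$$e_i=(\lambda_i-\lambda_{r+1})/d_i .\tag{3}$$

### 3.2 Optimality of estimates

**Theorem 1.** Under Assumption 1, $\mathcal R(n,p,r)\ge J(n,p,r)$.

The bound comes from sending the latent eigenvalues to infinity one at a time. Our main result is that no other configuration is harder.

**Theorem 2.** There is an absolute constant $C_0$ such that, under Assumption 1 and $p\ge C_0r$,
$$\mathcal R(n,p,r)=J(n,p,r),$$
and the estimator (1)–(2) is minimax. Moreover, for each finite $\ell$, its maximum risk over the models in which the $r$-th eigenvalue of $S^{*-1}L^*$ is at most $\ell$ is strictly below $J(n,p,r)$.

Theorem 2 allows any sample size above $r$, and a rank growing proportionally to $p$. It also allows any mixture of absent, weak and pervasive factors. In this range, a worst case can only be approached when all $r$ latent eigenvalues diverge.

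The proof would give a very large value of $C_0$, and we do not compute one. The next result has an explicit range.

**Theorem 3.** Under Assumption 1 and $p\ge60n$, we have $\mathcal R(n,p,r)=J(n,p,r)$, and the estimator given by (1) and (3) is minimax.

## 4 Fixed thresholds and small dimensions

Suppose that $S^*=I_p$ and that $r$ components are retained. The usual estimators then have the form (1) with
$$e_i=(\lambda_i/n-\psi)_+ .\tag{4}$$
Principal components correspond to $\psi=0$ and nuclear norm penalization to $\psi>1$. Unshrinking the penalized estimate gives $\psi=1$, which is also maximum likelihood.

**Theorem 4.** Under Assumption 1, for every non-random $\psi\ge0$, the maximum risk of (4) is at least
$$J(n,p,r)+\sum_{i=1}^r\phi(d_i/n)>J(n,p,r).$$

These estimators are therefore not minimax in the ranges of Theorems 2 and 3. When $r=o(\min(n,p))$, Theorem 2 gives $\mathcal R\sim r\log(1+p/n)$, whereas the bound in Theorem 4 is at least $r(p-r)/n$. The ratio diverges with $p/n$.

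The dimension condition in Theorem 2 cannot simply be dropped.

**Theorem 5.** There is an absolute constant $n_0$ such that, under Assumption 1, $\mathcal R(n,p,r)>J(n,p,r)$ whenever $1\le p-r\le6$ and $n-r\ge n_0$.

In these cases, a factor of finite strength is harder to learn than an infinitely strong one.

## 5 Conclusions

For Gaussian data with a known residual covariance, and with $p\ge C_0r$ or $p\ge60n$, each factor costs exactly one term of the James–Stein formula. A closed-form estimator with the prescribed low rank structure attains this value for every $n>r$.

The exact boundary between Theorems 2 and 5 remains open. So does the exact risk when $S^*$ must be estimated; there Theorem 1 still gives a lower bound for any model that contains some $\mathcal F_r(S^*)$.

## Appendix A. Auxiliary results

**Lemma A.1** (Stein–Haff identity; Haff, 1979; Stein, 1986). Let $X$ be $n\times p$ with independent $N(0,\Sigma)$ rows, let $(\lambda_j,v_j)$ be the ordered eigenpairs of $X^\top X$, and let $r\le\min(n,p)$. Suppose that $0\le e_i\le C\lambda_i$, and that $e_i/\sqrt{\lambda_i}$ is a locally Lipschitz function of the singular values, with derivatives of polynomial growth. Then
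$$E\sum_{i\le r}e_i\,v_i^\top\Sigma^{-1}v_i=E\sum_{i\le r}\Big\{\frac{(n-p-1)e_i}{\lambda_i}+2\frac{\partial e_i}{\partial\lambda_i}+2\sum_{j\le p,\,j\ne i}\frac{e_i}{\lambda_i-\lambda_j}\Big\}.$$

This is Gaussian integration by parts for the map $X\mapsto X\sum_i(e_i/\lambda_i)v_iv_i^\top$, whose divergence is given by Candès, Sing-Long and Trzasko (2013). It also holds for $p>n$, with the zero eigenvalues included in the inner sum. Discontinuities at repeated singular values are harmless, because that set has codimension two and the gradient is integrable near it (see Hansen, 2018).

**Lemma A.2** (Davidson and Szarek, 2001). For a standard Gaussian $m\times k$ matrix with $m\ge k$, the extreme singular values are 1-Lipschitz functions of the entries. They satisfy $Es_{\max}\le\sqrt m+\sqrt k$ and $Es_{\min}\ge\sqrt m-\sqrt k$. With probability at least $1-2e^{-x^2/2}$, all singular values lie within $\sqrt k+x$ of $\sqrt m$.

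We also use the Marčenko–Pastur law $\nu$ with mean $a$ and variance $ab$. It is supported in $[a-\Delta,a+\Delta]$. For $z>a+\Delta$,
$$G(z):=b\int\frac{\nu(dx)}{z-x}=\frac{h(z)-a+b}{2z},\qquad zG^2-(z-a+b)G+b=0.\tag{A.1}$$
It approximates the spectral distribution of a $b\times b$ Wishart matrix with $a$ degrees of freedom. This holds when $a/b$ has a positive finite limit (Marčenko and Pastur, 1967) and, after centering and scaling, when $a/b\to\infty$ (Bai and Yin, 1988).

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $\Omega=\Sigma^{-1}$. For a compactly supported prior, the Bayes rule is $E(\Omega\mid X)^{-1}$, and its posterior risk is
$$\log\det E(\Omega\mid X)-E(\log\det\Omega\mid X)\ge0.\tag{B.1}$$
Let $\beta(n,p,r)\le\mathcal R(n,p,r)$ be the supremum of the Bayes risks of such priors on $\mathcal F_r(S^*)$. It does not depend on $S^*$, and $\beta(n,p,0)=0$. The theorem follows by induction from
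$$\beta(n,p,r)\ge\log(n+p-1)-E\log\chi^2_n+\beta(n-1,p-1,r-1).\tag{B.2}$$

Fix a compactly supported prior for $\Sigma_2\in\mathcal F_{r-1}(I_{p-1})$. Let $x=(y,z)$, with $y\sim N(0,1/\theta)$ and $z\mid y\sim N(\gamma y,\Sigma_2)$. Independently, take $\log\theta$ uniform on $[-k_1,k_1]$ and $\gamma$ uniform on $[-k_2,k_2]^{p-1}$.

Adding $\varepsilon>0$ to the $(1,1)$ entry puts the covariance matrix in $\mathcal F_r(\mathrm{diag}(\varepsilon,I_{p-1}))$. As $\varepsilon\to0$, (B.1) stays bounded and converges pointwise, and the marginal law of the data converges in total variation. Hence $\beta(n,p,r)$ is at least the Bayes risk at $\varepsilon=0$.

Let $q=\sum_ky_k^2$, let $\widehat\gamma$ be the least squares coefficient, and let $K_2$ be the residual cross-product matrix. It is Wishart with $n-1$ degrees of freedom and scale $\Sigma_2$. Under the improper prior $d\gamma\,d\theta/\theta$, the posterior is as follows:

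- $q\theta\sim\chi^2_n$, independently of $(\gamma,\Sigma_2)$;
- $\Sigma_2$ has its posterior law given $K_2$;
- $\gamma-\widehat\gamma\mid\Sigma_2\sim N(0,\Sigma_2/q)$.

After the unimodular change $z\mapsto z-\widehat\gamma y$, the posterior mean of $\Omega$ is block diagonal, with blocks $(n+p-1)/q$ and $E(\Sigma_2^{-1}\mid K_2)$. Also $\det\Omega=\theta/\det\Sigma_2$. Thus (B.1) equals $\log(n+p-1)-E\log\chi_n^2$ plus the posterior risk for $\Sigma_2$ given $K_2$.

The proper posterior is the improper one conditioned on a box. Let $k_2\to\infty$ and then $k_1\to\infty$. In the coordinates $(q\theta,\gamma-\widehat\gamma)$, the box exhausts the whole space in probability. The posterior risks therefore converge in probability, and Fatou's lemma gives (B.2). ∎

### B.2 Proof of Theorem 2

Throughout, $C$ denotes absolute constants, and we assume $b\ge r$.

**Reduction.** By equivariance, take $S^*=I_p$ and $\Sigma^*=\mathrm{diag}(\Gamma,I_b)$ with $\Gamma\succeq I_r$. Split the data matrix as $X=[Y\ Z]$. Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $W=Y^\top Y$. The loss of (1) is
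$$\mathrm{tr}\,\Gamma^{-1}+\log\det\Gamma-r+\sum_ie_iv_i^\top\Sigma^{*-1}v_i-\sum_i\log(1+e_i).$$
Since $E\log\det W=\log\det\Gamma+\sum_iE\log\chi^2_{n-i+1}$, Lemma A.1 gives
$$E\mathcal L-J=\mathrm{tr}\,\Gamma^{-1}+E\sum_{i\le r}\Big\{\log\frac{\mu_i}{d_i}-1+e_i\Big(\frac{a-b}{\lambda_i}+2\widehat G_i\Big)-\log(1+e_i)\Big\}+E\mathcal D,\tag{B.3}$$
where
$$\widehat G_i=\sum_{j>r}\frac1{\lambda_i-\lambda_j},\qquad \mathcal D=2\sum_i\frac{\partial e_i}{\partial\lambda_i}+2\sum_{i<k\le r}\frac{e_i-e_k}{\lambda_i-\lambda_k}.$$

For fixed $\lambda_{r+1}$, both (2) and (3) have the form $e_i=E_i(\lambda_i)$ with $E_1\le\dots\le E_r$. As in Dey and Srinivasan (1985), this yields
$$\mathcal D\le2\sum_{i\le k\le r}\ \sup_{\lambda\ge\lambda_k}E_i'(\lambda).\tag{B.4}$$
We note that $2(r-i+1)/d_i=1-d/d_i$.

Rotating by the singular vectors of $Y$ shows that $X$ has the same singular values as
$$\begin{pmatrix}M^{1/2}&Z_1\\0&Z_2\end{pmatrix},\qquad M=\mathrm{diag}(\mu_i).\tag{B.5}$$
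Here $Z_1$ is $r\times b$ and $Z_2$ is $(a+1)\times b$. They are standard Gaussian, independent of each other and of $Y$. With $H=Z_2^\top Z_2$, interlacing gives $\lambda_i\ge\mu_i$ and $\lambda_{r+j}\le\lambda_j(H)$.

**Deterministic quantities.** Put $\kappa=b/\Delta$, so that $\kappa^2\le b/d\le5\kappa^2$. For $z>a+\Delta$, define
$$u=G(z),\quad t=\frac\Delta{z-a},\quad \mu(z)=z(1-u),\quad \omega(z)=\frac{h(z)}z,$$
$$w=\frac{\kappa z}{z-a}=\kappa+\frac{(1-\kappa)^2t}4,\qquad s=\kappa^2t(\kappa+t).$$
Then $\max(\kappa,t/4)\le w\le2$. The quantity $s$ is the margin against which errors will be measured. Let $\Phi(z)=\phi(\omega(z))$ for $z>a+\Delta$, and $\Phi(z)=0$ otherwise.

**Lemma B.1.**

(i) $\kappa t\le u\le\min(t,2\kappa t)$. The function $\mu$ is increasing, with $\max(a,z-\Delta)\le\mu(z)\le z$.

(ii) $a/\mu(z)+\log\{\mu(z)/d\}-1\le\Phi(z)-s/4$.

(iii) $\Phi(e^x)$ is convex and nondecreasing in $x$. Moreover, $g(z):=z\Phi'(z)\le8\kappa/w$ and $\Phi(a+(1+x)\Delta)\le128x(1+x)\kappa^2$ for $x\ge0$.

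(iv) $z-2\Delta\le d/\omega(z)\le z$, and $(d/\omega)'(z)\le1+t^2/\{2(1-t)^2\}$.

*Proof.* Let $Q=(z-d)^2-4ab$ and $y=(h-d)/2=2ab/(z-d+\sqrt Q)$. Then $y$ is nonincreasing, $0\le y\le\min(\sqrt{ab},ab/\sqrt Q)$, and $h'=-2y/\sqrt Q$. By (A.1),
$$zu=b+y,\qquad z-a=b/u+y,\qquad \mu=a-b+b/u .$$
These identities give (i).

They also give $\omega=u+a/\mu$ and $\mu\omega=d+(a-b)u$. With $\theta=(a-b)/d$, it follows that
$$\Phi(z)-\Big(\frac a\mu+\log\frac\mu d-1\Big)=u-\log(1+\theta u)\ge(1-\theta)u+\frac{\theta^2u^2}4\ge\frac bdu+\frac{u^2}4 .$$
The last step uses $1-\theta=2b/d$, $u\le1$ and $(1-\theta)/2+\theta^2/4\ge1/4$. This proves (ii).

Differentiating $\Phi$, and using $h(2z-h)=2dz-(a-b)^2$, we obtain
$$g=2-\omega-\frac dh=(2-\omega)\,\frac{dz-(a-b)^2}{2dz-(a-b)^2}.$$
Both factors are positive and nondecreasing, which gives convexity. Also $g\le2(z-d+4ab/d)/z\le8(z-a)/z=8\kappa/w$. Integrating this bound, and using $\Delta/(a+\Delta)\le4\kappa$, completes (iii).

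Finally, $z=h+\sqrt Q$ gives $0\le z-d/\omega=2yz/h\le2y+2ab/d\le2\Delta$. It also gives
$$(d/\omega)'=1-\Big(1-\frac dh\Big)^2+\frac dh\cdot\frac{2y}{\sqrt Q}\le1+\frac{2ab}Q .$$
Since $4ab\le\Delta^2$ and $\sqrt Q\ge z-a-\Delta$, (iv) follows. ∎

Let $z_0=a+(1+2\eta)\Delta$ and $\mu_0=\mu(z_0)$, so that $\mu_0\ge\eta d$. Put $\bar\mu_i=\max(\mu_i,\mu_0)$, and define $z_i\ge z_0$ by $\mu(z_i)=\bar\mu_i$. Write $u_i,t_i,w_i,s_i$ for the corresponding values. They depend only on $Y$. We have $t_1\le\dots\le t_r\le1/(1+2\eta)$ and $1-u_i\ge\eta$.

Call $i$ *weak* if $\mu_i<\mu_0$, and *strong* otherwise. A weak index has $t_i>1/2$. A strong index has $z_i\le\lambda_i+\Delta$. In both cases,
$$\Delta/(\lambda-a)\le2t_i\quad\text{for all }\lambda\ge\max(\lambda_i,a+\Delta).\tag{B.6}$$

**Noise quantities.** Let $\widetilde H=(H-aI_b)/\Delta$ and $N=\max(1,\|\widetilde H\|_2)$. Let $m_k$ be the $k$-th moment of $(x-a)/\Delta$ under $\nu$, so that $G(z)=\kappa\sum_{k\ge0}m_kt^{k+1}$. Put
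$$f_k=b^{-1}\mathrm{tr}\,\widetilde H^k-m_k,\qquad F_k=b^{-1}Z_1\widetilde H^kZ_1^\top-m_kI_r .$$
Then $f_0=0$, $EF_0=0$, $Ef_1=1/\Delta$ and $EF_1=I_r/\Delta$. With $\varrho=1+\eta/3$ and $q=\varrho^2/(1+\eta)<1$, define
$$\delta=\mathbb 1(N>\varrho)+\sup_{k\ge0}\frac{|f_k|+\|F_k\|_2}{(\varrho N)^k},\qquad N_1=(1+\delta)N .$$
These definitions imply the following fact:
$$0<t\le1/(1+\eta)\ \text{ and }\ \varrho Nt>q\quad\Longrightarrow\quad\delta\ge1\ \text{ and }\ Nt\ge1/2.\tag{B.7}$$

The symbol $\Xi$ denotes a random variable of the form $C(\delta+r/b)N_1^C$, which may change from line to line. It is independent of $Y$.

**Lemma B.2.** $E\Xi\to0$ as $b/r\to\infty$, uniformly in $a\ge0$.

*Proof.* By Lemma A.2, $N\le\{1+(x+1)/\sqrt b\}^2$ with probability at least $1-2e^{-x^2/2}$. So $N$ has bounded moments and $P(N>\varrho)\to0$. Since $|f_k|+\|F_k\|_2\le(3+\|Z_1\|_2^2/b)N^k$, the moments of $\delta$ are bounded too. The same bound shows that large $k$ contribute little to the supremum. It remains to prove convergence in probability for each fixed $k$.

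Pass to a subsequence along which $a/b$ converges in $[0,\infty]$. If the limit is positive or infinite, $f_k\to0$ by the limit theorems quoted in Appendix A and the bound on $N$. If the limit is zero, both spectral laws have all but $o(1)$ of their mass at $-a/\Delta\to0$, so again $f_k\to0$.

Finally, condition on $H$. The Hanson–Wright inequality and a $1/4$-net of the unit sphere of $\mathbb R^r$ give $\|F_k-f_kI_r\|_2=O_P(N^k\sqrt{r/b})$. ∎

We now bound the terms of (B.3).

**Step 1: the term $\mathrm{tr}\,\Gamma^{-1}$.** Apply Lemma A.1 to $Y$ with the function $e(\mu)=\min(1,\mu/\mu_0)$. Its derivatives and divided differences are at most $1/\mu_0$, and they vanish unless a weak index is involved. Hence
$$E\,\mathrm{tr}\{\Gamma^{-1}e(W)\}\le E\sum_i\Big\{\frac a{\bar\mu_i}+\frac{2r}{\mu_0}\mathbb 1(i\text{ weak})\Big\}.$$
Since $\Gamma^{-1}\preceq I_r$, we also have
$$\mathrm{tr}\{\Gamma^{-1}(I_r-e(W))\}\le\sum_i(1-\mu_i/\bar\mu_i)\le\sum_i\log(\bar\mu_i/\mu_i).$$
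For weak $i$, $2r/\mu_0\le C(r/b)s_i$. Lemma B.1(ii) now gives
$$\mathrm{tr}\,\Gamma^{-1}+E\sum_i\Big(\log\frac{\mu_i}d-1\Big)\le E\sum_i\Big\{\Phi(z_i)-\frac{s_i}4+\Xi s_i\Big\}.\tag{B.8}$$

**Step 2: the term $\mathcal D$.** By interlacing, $\widehat\Delta\le N\Delta$. The taper $\tau$ varies only where $\Delta/(\lambda-a)\ge1/(2N)$. There its derivative contributes at most $(\lambda-a)/(\eta\widehat\Delta)\le C$ to $d_iE_i'$. Together with Lemma B.1(iv), this gives
$$d_iE_i'(\lambda)\le1+CN^2\Delta^2/(\lambda-a)^2\qquad(\lambda>a+\Delta),$$
while $E_i'=0$ below $a+\Delta$. By (B.4), (B.6) and $r/d\le5(r/b)\kappa^2$,
$$\mathcal D\le\sum_i\Big(1-\frac d{d_i}+\Xi s_i\Big).\tag{B.9}$$

**Step 3: replacing $\widehat G_i$ by $G(\lambda_i)$.** Suppose that $e_i>0$, and put
$$\theta_i=\frac\Delta{\lambda_i-a},\qquad \rho_i=\frac{d_ie_i}{\lambda_i-a}\in[0,1],\qquad \gamma_i=\frac{\lambda_i-a}b\{\widehat G_i-G(\lambda_i)\}.$$
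Then $\theta_i\le\min\{1/(1+\eta),2t_i\}$, and the taper ensures $\gamma_i\le1+1/\eta$.

If $\varrho N\theta_i\le q$, interlacing gives $\widehat G_i\le\mathrm{tr}(\lambda_i-H)^{-1}$, and so $\gamma_i\le\sum_{k\ge1}f_k\theta_i^k$. Otherwise (B.7) applies. In either case,
$$\gamma_i\le f_1\theta_i+\Xi t_i^2 .$$

Set $\rho_i\theta_i=0$ when $e_i=0$. We claim that
$$|\rho_i\theta_i-t_i|\le CN_1^2t_i^2 .\tag{B.10}$$
This is trivial unless $N_1t_i$ is below a small absolute constant. In that case $i$ is strong. Weyl's inequality applied to (B.5), with $\|Z_1\|_2^2\le(1+\delta)b$, gives
$$z_i-\Delta\le\lambda_i\le\max(\mu_i,\|H\|_2)+\|Z_1\|_2^2+\|Z_1\|_2\|Z_2\|_2\le z_i+CN_1\Delta .$$
Thus the taper equals one and $|\theta_i-t_i|\le CN_1t_i^2$. Also $\rho_i\ge1-5\theta_i$, by Lemma B.1(iv) and $d_i-a\le3\Delta$. This proves (B.10).

Consequently,
$$e_i\{\widehat G_i-G(\lambda_i)\}=\frac b{d_i}\rho_i\gamma_i\le\frac b{d_i}\left(f_1t_i+\Xi t_i^2\right).$$
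The variable $f_1$ is independent of $Y$ and has mean $\kappa/b$, and $b/d_i\le5\kappa^2$. Using (A.1), we obtain
$$E\,e_i\Big(\frac{a-b}{\lambda_i}+2\widehat G_i\Big)\le E\{e_i\,\omega(\lambda_i)+\Xi s_i\},\tag{B.11}$$
where $e_i\omega(\lambda_i)$ is read as zero when $e_i=0$.

**Step 4: products of the leading eigenvalues.** Put
$$D_i=1-u_i-z_iG'(z_i)\ge\eta,\qquad \xi_i=\kappa t_i(F_0+t_iF_1)_{ii}/D_i .$$
Then $E(\xi_i\mid Y)\ge0$. We show that, for every strong index $l$,
$$\sum_{i\le l}\log\frac{\lambda_i}{z_i}\ge\sum_{i\le l}\left(\xi_i-\Xi\kappa t_i^2w_i\right).\tag{B.12}$$

Call $i$ *regular* if $\varrho Nt_i\le q$ and $\delta t_i\le c_0$, for a small absolute constant $c_0$. The regular indices form an initial segment. For a strong index that is not regular, (B.7) shows that $\delta Nt_i$ is bounded below by a positive constant. Since $\lambda_i\ge z_i(1-u_i)$,
$$\log(\lambda_i/z_i)-\xi_i\ge-C(1+\delta N)\kappa t_i\ge-\Xi\kappa t_i^3 .$$
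As $t_i\le4w_i$, it suffices to prove (B.12) when $l$ is regular.

Delete rows and columns $l+1,\dots,r$ from (B.5), which cannot increase the singular values. Keep the names $M$, $Z_1$, $F_k$ for the reduced blocks. The Gram matrix becomes
$$K_l=AA^\top+\mathrm{diag}(0,H),\qquad A=\begin{pmatrix}M^{1/2}\\Z_1^\top\end{pmatrix}.$$
Let $\mathsf Z,\mathsf T,\mathsf W,\mathsf D$ be the $l\times l$ diagonal matrices with entries $z_i,t_i,w_i,D_i$. We use test vectors suggested by the usual eigenvector equation for low rank perturbations (see Benaych-Georges and Nadakuditi, 2011):
$$V=\begin{pmatrix}M^{1/2}\mathsf Z^{-1}\\P\end{pmatrix},\qquad P=\frac1\Delta\sum_{k\ge0}\widetilde H^kZ_1^\top\mathsf T^{k+1}.$$
The $i$-th column of $P$ is $(z_i-H)^{-1}$ applied to the $i$-th row of $Z_1$, so $P\mathsf Z-HP=Z_1^\top$. Using $\mu_i=z_i(1-u_i)$, direct multiplication gives
$$A^\top V=I+\mathsf E,\qquad K_lV=V\mathsf Z+A\mathsf E,\qquad V^\top V\mathsf Z=\mathsf D+\mathsf F,$$
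where
$$\mathsf E=\kappa\Big(\sum_kF_k\mathsf T^k\Big)\mathsf T,\qquad \mathsf F=\mathsf T\Big(\sum_{j,k}\mathsf T^jF_{j+k}\mathsf T^k\Big)\mathsf W .$$
By regularity, both sums in parentheses have spectral norm at most $C\delta$. Poincaré's separation theorem gives
$$\prod_{i\le l}\lambda_i\ge\frac{\det(V^\top K_lV)}{\det(V^\top V)}=\det\mathsf Z\,\det(I+\Theta),\qquad \Theta=(\mathsf D+\mathsf F)^{-1}(I+\mathsf E^\top)\mathsf E .$$

For small $c_0$, we have $\|(\mathsf D+\mathsf F)^{-1}\|_2\le C$, $\|\mathsf E\|_2\le1$ and $\|\Theta\|_2\le1/2$. Therefore
$$\log\det(I+\Theta)\ge\mathrm{tr}\,\Theta-\|\Theta\|_F^2\ge\mathrm{tr}(\mathsf D^{-1}\mathsf E)-\mathrm{tr}\{\mathsf D^{-1}\mathsf F(\mathsf D+\mathsf F)^{-1}\mathsf E\}-C\|\mathsf E\|_F^2 .$$
We bound the three terms on the right in turn.

- The first is at least $\sum_i(\xi_i-C\delta N^2\kappa t_i^3)$.
- By cyclicity, the second has the form $\kappa\,\mathrm{tr}(\mathsf T^2M_1\mathsf WM_2)$, with $\|M_1\|_2,\|M_2\|_2\le C\delta$. The sequences $t_i$ and $w_i$ are ordered in the same way. Von Neumann's trace inequality therefore bounds its modulus by $C\delta^2\kappa\sum_it_i^2w_i$.
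- The third is at most $C\delta^2\kappa^2\sum_it_i^2$.

Since $\max(\kappa,t_i/4)\le w_i$, (B.12) follows.

By Lemma B.1(iii),
$$\Phi(z_i)-\Phi(\lambda_i)\le-g(z_i)\log(\lambda_i/z_i).$$
The coefficients $g(z_i)$ are nonnegative, nonincreasing in $i$, and functions of $Y$. Sum by parts, apply (B.12), and use $g(z_i)w_i\le8\kappa$. This gives
$$E\sum_{i\text{ strong}}\{\Phi(z_i)-\Phi(\lambda_i)\}\le E\sum_i\Xi s_i .\tag{B.13}$$

**Step 5: conclusion.** Insert (B.8), (B.9) and (B.11) into (B.3). We get
$$E\mathcal L-J\le E\sum_i\Big\{\Phi(z_i)+\Pi_i-\frac{s_i}4+\Xi s_i\Big\},$$
where
$$\Pi_i=e_i\omega(\lambda_i)-\log(1+e_i)-\phi(d/d_i).$$

Whenever $e_i>0$, we have $e_i\le1/\omega(\lambda_i)-1$. Hence $\Pi_i\le0$ always.

If the taper equals one, then $\Pi_i\le-\Phi(\lambda_i)$. When $e_i>0$, this holds with equality, by substitution of (2). When $e_i=0$, it holds because $d/d_i\le\omega(\lambda_i)\le1$.

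For weak $i$, Lemma B.1(iii) gives $\Phi(z_i)=\Phi(z_0)\le400\eta\kappa^2\le s_i/8$.

For strong $i$ with taper below one, we have $\lambda_i\le a+(1+2\eta)N\Delta$ and $t_i\ge1/(3N)$. If $N\le\varrho$, then $\lambda_i\le a+(1+3\eta)\Delta$, and $\Phi(\lambda_i)\le400\eta\kappa^2\le s_i/8$. If $N>\varrho$, then $\delta\ge1$, and $\Phi(\lambda_i)\le CN^2\kappa^2\le\Xi s_i$.

Thus every strong index satisfies $\Pi_i\le-\Phi(\lambda_i)+s_i/8+\Xi s_i$. By (B.13) and the independence of $\Xi$ and $Y$,
$$E\mathcal L-J\le\Big(-\frac18+E\Xi\Big)E\sum_is_i .$$
By Lemma B.2, there is an absolute $C_0$ such that $E\Xi\le1/16$ whenever $p\ge C_0r$. Then
$$E\mathcal L\le J-\frac1{16}E\sum_is_i ,$$
and Theorem 1 gives minimaxity.

Finally, $s_r$ is a positive nonincreasing function of $\mu_r$. If the $r$-th latent eigenvalue is at most $\ell$, then $\mu_r$ is stochastically smaller than $(1+\ell)\chi^2_n$. So $Es_r$ is bounded away from zero over those models. ∎

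### B.3 Proof of Theorem 3

At most $n-r$ of the eigenvalues $\lambda_j$ with $j>r$ are nonzero, and $d\ge2(n-r)$. Hence the choice (3) satisfies
$$e_i\Big(\frac{a-b}{\lambda_i}+2\widehat G_i\Big)=\frac{e_i}{\lambda_i}\Big(d+2\sum_{j>r}\frac{\lambda_j}{\lambda_i-\lambda_j}\Big)\le\frac{d(\lambda_i-\lambda_{r+1})+2(n-r)\lambda_{r+1}}{d_i\lambda_i}\le\frac d{d_i}.$$
By (B.4), $\mathcal D\le\sum_i(1-d/d_i)$. So (B.3) gives
$$E\mathcal L-J\le\mathrm{tr}\,\Gamma^{-1}-E\sum_i\log\frac{d_i+\lambda_i-\lambda_{r+1}}{\mu_i}.$$

Let $\varsigma$ be the difference between the largest and the smallest eigenvalue of $ZZ^\top$. Since $XX^\top=YY^\top+ZZ^\top$, Weyl's inequalities give
$$d_i+\lambda_i-\lambda_{r+1}\ge y_i:=b+(\mu_i-\varsigma)_+ .$$
We have $(\mu_i+b)/y_i=1+\min(\mu_i,\varsigma)/y_i\le1+\varsigma/b$. Substituting this bound back into the same identity,
$$\frac{\mu_i+b}{y_i}\le1+\frac{\varsigma+\varsigma^2/b}{\mu_i+b}.$$

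Lemma A.2 gives $E\varsigma\le4\sqrt{nb}+1$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\varsigma\le4(2b+E\varsigma)$. Since $b\ge59n\ge118$, we obtain $E\varsigma\le0.53b$ and $E(\varsigma+\varsigma^2/b)\le0.9b$. By Jensen's inequality,
$$E(\log y_i\mid Y)\ge\log(\mu_i+0.1b)\ge\log(\mu_i+2n).$$

The map $W\mapsto\log\det(I+2nW^{-1})$ is convex, and $EW=n\Gamma$. Therefore
$$E\mathcal L-J\le\mathrm{tr}\,\Gamma^{-1}-\log\det(I+2\Gamma^{-1})\le0,$$
because $\log(1+2x)\ge x$ on $[0,1]$. Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 4

Take $\Gamma=\ell I_r$ and write $X\Sigma^{*-1/2}=X_0=[Y_0\ Z]$. Fix $X_0$ and let $\ell\to\infty$. The leading left singular space of $X$ tends to the column space of $Y_0$, with projector $P_0$. The leading right singular space tends to the span of the first $r$ coordinates. Hence
$$\Sigma^{*-1/2}\widehat\Sigma\Sigma^{*-1/2}\to\mathrm{diag}(0,I_b)+X_0^\top P_0X_0/n .$$
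The limit has determinant $\det(Y_0^\top Y_0/n)$ and expected trace $p+rb/n$. By Fatou's lemma, the maximum risk is at least
$$rb/n+\sum_i\left(\log n-E\log\chi^2_{n-i+1}\right).$$
Since $\sum_i(d_i-n)=rb$, this equals $J+\sum_i\phi(d_i/n)$. The sum is positive because $d_1>n$. ∎

### B.5 Proof of Theorem 5

Notation here is local. By (B.2), it suffices to treat $r=1$ and $p=b+1$, with $1\le b\le6$. In this case $nJ(n,p,1)\to p$.

**A limit experiment.** Put $\Sigma^*=I_p+\sqrt{2/n}\,L$, where $L$ has a fixed compactly supported prior. Let $Y_n=\sqrt{n/2}\,(K/n-I_p)$. Uniformly on the support, the log-likelihood ratio against $L=0$ is
$$\mathrm{tr}(Y_nL)-\|L\|_F^2/2+o_P(1).$$
Also, $n$ times (B.1) equals the total posterior variance of $L$, up to $O(n^{-1/2})$.

It follows that $n$ times the Bayes risk tends to the minimum mean squared error $\mathcal M$ in the model $Y=L+Z$. Here $Z$ is standard Gaussian on the symmetric matrices, for the Frobenius inner product. We need a prior with $\mathcal M>p$. We use a second order expansion in the spirit of Levit (1980).

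Take $L=\sigma vv^\top$ with $v$ uniform on the sphere. Let $\sigma$ have density $f(\sigma)=R^{-1}\varphi(\sigma/R)^2$, where $\varphi\in C_c^\infty(0,\infty)$ and $R\to\infty$. Let $y_1\ge\dots\ge y_p$ be the eigenvalues of $Y$, and let $\widehat L$ be its leading rank one term. Then
$$\mathcal M=E\|\widehat L-L\|_F^2-E\|\widehat L-E(L\mid Y)\|_F^2 .$$

**The first term.** Rotate $v$ to the first coordinate vector, and write
$$Y=\begin{pmatrix}A&\xi^\top\\\xi&W\end{pmatrix},\qquad m_k=\xi^\top W^k\xi .$$
On the event $\|Z\|_F\le\sqrt\sigma$, whose complement is negligible, the equation $y_1=A+\xi^\top(y_1-W)^{-1}\xi$ gives the convergent expansion
$$y_1^2=A^2+2m_0+\frac{2m_1}A+\frac{2m_2-m_0^2}{A^2}+\cdots .$$
The squared first coordinate of the leading eigenvector is $\partial y_1/\partial A$. Hence
$$\|\widehat L-L\|_F^2=y_1^2+\sigma^2-\sigma\,\partial(y_1^2)/\partial A .$$
The variable $m_1$ is odd in $W$. Also $Em_0=b/2$, $Em_2=b(b+1)/4$ and $Em_0^2=b(b+2)/4$. We conclude that
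$$E\|\widehat L-L\|_F^2=p+\tfrac34b^2\,E\sigma^{-2}+O(R^{-3}).$$

**The second term.** Let $v_j$ now denote the coordinates of $v$ in the eigenbasis of $Y$. By symmetry, $E(L\mid Y)$ is diagonal in that basis, with entries $\ell_j=E(\sigma v_j^2\mid Y)$. The posterior density is proportional to
$$f(\sigma)\exp\Big(\sigma\sum_jy_jv_j^2-\sigma^2/2\Big).$$
Integrate by parts in $\sigma$, and along rotations of the $(1,j)$ plane. For $j\ge2$, this gives
$$\ell_1-y_1=E\Big\{\frac{f'}f-\sum_{k\ge2}(y_1-y_k+\sigma)v_k^2\,\Big|\,Y\Big\},\qquad E\{(y_1-y_j)v_1^2v_j^2\mid Y\}=E\Big(\frac{v_1^2-v_j^2}{2\sigma}\,\Big|\,Y\Big).$$

For $j\ge2$, we have $|y_1-\sigma|,|y_j|\le\|Z\|_2$ and $|v_j|\le C\|Z\|_2/\sigma$. So, up to errors of order $R^{-2}$ in $L^2$,
$$\ell_j=E\{1/(2\sigma)\mid Y\}\quad(j\ge2),\qquad \ell_1-y_1=E(f'/f-b/\sigma\mid Y).$$
Let $I(f)=E(f'/f)^2$. Jensen's inequality and the identity $E\{f'/(f\sigma)\}=E\sigma^{-2}$ give
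$$E\|\widehat L-E(L\mid Y)\|_F^2\le I(f)+\Big(b^2-2b+\frac b4\Big)E\sigma^{-2}+O(R^{-3}).$$

**Conclusion.** Combining the two terms,
$$\mathcal M\ge p+R^{-2}\Big\{\frac{b(7-b)}4\int\frac{\varphi^2}{\sigma^2}-4\int\varphi'^2\Big\}-O(R^{-3}).$$
For $1\le b\le6$, we have $b(7-b)/4\ge3/2$. The constant in Hardy's inequality $4\int\varphi'^2\ge\int\varphi^2/\sigma^2$ is sharp, so some $\varphi$ makes the braces positive. Then $\mathcal M>p$ for large $R$. Hence $\beta(n,p,1)>J(n,p,1)$ for all large $n$. ∎
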